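# Optimal Ratio for Matched Data Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several data splitting methods choose the testing set to resemble the training set. We determine what this costs. Any rule that matches $p$ features loses the guarantee of a random split unless the training-to-testing ratio is at least of order $p:1$, and the bound has a sharp constant. Minimizing the energy distance, which is the objective of SPlit and Twinning, can make the testing error inconsistent at every fixed ratio. We also give a one-pass rule that, at large ratios, is asymptotically at least as accurate as a random split for every learner. For smooth losses, it obtains the precision of all $N$ rows, up to a constant, from $\sqrt{N\log N}$ testing rows.

## 1 Introduction

A random testing set of $m$ rows estimates the generalization error of any fitted model without bias and with variance of order $1/m$. Many methods try to do better by making the testing set representative. They include stratification, DUPLEX (Snee, 1977), the matched split of Picard and Berk (1990), SPlit (Joseph and Vakayil, 2022), and Twinning (Vakayil and Joseph, 2022). The last two build on support points (Mak and Joseph, 2018), which continue to be recommended for this purpose (Guo et al., 2026).

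Joseph (2022) derived the ratio $\sqrt p:1$ for a linear model with $p$ parameters. The derivation treats the two sets as independent samples. That paper regards this assumption as reasonable for SPlit, and it also credits SPlit with matching the two sets closely and reducing the variance to almost $1/m^2$. These properties conflict, because a testing set that matches the training set shares its sampling errors. Joseph and Vakayil (2022) examined the resulting bias by simulation and found it small. In contrast, Martin et al. (2012) found that designed splits improved test statistics without improving predictions.

The closest theory comes from discrepancy minimization. Harshaw et al. (2024) quantified the trade-off between balance and robustness in experiments with fixed outcomes. Dwivedi and Mackey (2024), building on Alweiss et al. (2021), obtained nearly $1/m^2$ squared error for functions in a kernel space. These results do not cover an arbitrary loss function that is fitted on one side of the split and evaluated on the other.

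This article treats that problem for all splitting rules and all learners with bounded loss. Section 2 gives the price of matching and the ratio needed to afford it. Section 3 gives a rule that obtains the variance reduction safely. Proofs are in the Appendix.

## 2 Optimal Ratio

### 2.1 Mathematical Formulation

The dataset $D$ has $N$ independent rows $z_i$ with distribution $P$. A *splitting rule* assigns $m$ rows to a testing set $T$ and the other $n=N-m$ to a training set $S$. It may use all the data and be randomized, but it does not know $P$. Put $\gamma=m/N$, and assume that $r=N/m\ge2$ is an integer. We write $Pf$ for the expectation of $f$, and $P_Tf$, $P_Sf$, $P_Df$ for its averages over the three sets.

A *learner* is any measurable map from $S$ to a function $f_S$ with values in $[0,1]$. Here $f_S(z)$ is the loss of the fitted model at the row $z$. The generalization error and the testing error are
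$$\mathcal E=Pf_S,\qquad \widehat{\mathcal E}=P_Tf_S .$$
For $\widehat{\mathcal E}$ to be unbiased, it is not enough that each testing row has distribution $P$.

**Proposition 1.** *Suppose that $E(\widehat{\mathcal E}-\mathcal E)=0$ for every learner and every $P$. Then the rule, applied to any dataset in random order, is the random split.*

Every other rule therefore has some bias, which we compare with the noise of a random split. Define the *inflation factor*
$$I_P=\sup_{\text{learners}}E\left\{\frac{m(\widehat{\mathcal E}-\mathcal E)^2}{\operatorname{var}_P(f_S)+1/m}\right\}.$$
The term $1/m$ discounts losses that are almost constant. A random split has $I_P\le1$.

### 2.2 Matched Splits

Let $g=(g_1,\dots,g_p)'$ be features with mean zero and identity covariance under some $P_0$. Measure the mismatch of a rule by
$$v_P=\frac mp\sum_{j=1}^pE(P_Tg_j-P_Sg_j)^2 .$$
An exactly matched split has $v_P=0$, while a random split has $v_{P_0}=1/(1-\gamma)$. Let $G=\sup_z\sum_j|g_j(z)|$ and $R=\sup_z\|g(z)\|$. All these objects may depend on $N$.

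**Theorem 2.** *Suppose that $G^2=o(N)$ and $R^2=o(m)$, and fix $v<1$. If a rule has $v_P\le v$ for every $P$ with $1/2\le dP/dP_0\le2$, then for some such $P$,*
$$I_P\ge\{1-o(1)\}\,(1-v)^2\,p\gamma .$$

When $R^2=O(p)$, the conditions hold for $p=o(\min\{m,\sqrt N\})$. The theorem says that a matched split can retain the guarantee of a random split only if
$$\gamma\lesssim 1/p,$$
that is, only if the ratio is at least about $p:1$. At the ratio $\sqrt p:1$, exact matching of $p$ features gives an inflation of at least about $\sqrt p$.

The constant is sharp. For proportional stratification on $p+1$ cells, with $p$ and $\gamma$ fixed, the Appendix shows that $v_P\to0$ and
$$\limsup_{N\to\infty} I_P\le E\max\{1,\gamma\chi^2_p\}.\tag{1}$$
For large $p$, the right side is $\{1+o(1)\}\max\{1,p\gamma\}$.

An informal calculation shows that ordinary learners experience this effect. Regress unit-variance noise $y$ on $p$ standardized predictors, and match the products $x_jy$. Least squares is worse than predicting zero by about $p/N$, but on the testing set it appears better by about $p/N$. A random split would estimate this difference with variance about $4p/(Nm)$. The squared bias $(2p/N)^2$ is $p\gamma$ times that variance.

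### 2.3 Energy Distance

SPlit and Twinning aim to minimize $\mathrm{ED}(P_T,P_S)$, where
$$\mathrm{ED}(\mu,\nu)=-\iint\|z-z'\|\,d(\mu-\nu)(z)\,d(\mu-\nu)(z').$$
Under a random split, this distance is of order $1/m$. For rows in $[0,1]^d$, consider all rules with $E\,\mathrm{ED}(P_T,P_S)\le\varepsilon/m$ for every $P$. Let $W(\varepsilon)$ be the infimum over these rules of
$$\sup_P\ \sup_{\text{learners}}E(\widehat{\mathcal E}-\mathcal E)^2 .$$

**Theorem 3.** *There are constants $c,C>0$, depending only on $d$, such that for $Cm^{-1/d}\le\varepsilon\le1$,*
$$c\left(\frac1m+\frac{\varepsilon^{-d}}N\right)\le W(\varepsilon)\le C\left(\frac1m+\frac{\varepsilon^{-d}}N\right).$$

Thus reducing the energy distance by the factor $\varepsilon$ costs as much as matching $\varepsilon^{-d}$ features. An exact minimizer belongs to the class with $\varepsilon=Cm^{-1/d}$, for which
$$W\asymp\frac1m+\frac mN .$$
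This does not tend to zero at any fixed ratio. It is smallest at the ratio $\sqrt N:1$.

The failure also occurs for a single fixed distribution and a simple learner.

**Proposition 4.** *Let $x$ be uniform on $[0,1]^d$, and let $y=\pm1$ be an independent fair sign. Fix $\gamma$, and suppose that $E\,\mathrm{ED}(P_T,P_S)\le Am^{-1-1/d}$. An exact minimizer satisfies this with $A=A(d)$. Then, under the loss $|y-\hat y(x)|/2$, a local voting rule has $\mathcal E=1/2$ but*
$$E\widehat{\mathcal E}\le\tfrac12-c\,\gamma^{(d+1)/2}$$
*for all large $N$, where $c=c(d,A)>0$.*

Such a split reports predictive ability on pure noise, however large the dataset is. The constant falls quickly with $d$, and the voting rule uses a number of cells proportional to $m$. The result is therefore compatible with the small bias that Joseph and Vakayil (2022) observed for polynomial fits.

## 3 A Practical Strategy

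These results suggest balancing only as strongly as the ratio permits. Choose a feature map $\phi$ into a separable Hilbert space, scaled so that $\|\phi(z)-\phi(z')\|\le1$. Choose a strength $q\ge1$, and put
$$\beta=\frac{q}{(m-1)(1-1/r)^2}.$$
The rule has two steps.

1. Divide the rows at random into $m$ groups of size $r$. Let $e_{ti}$ be the feature vector of row $i$ in group $t$, minus the group mean. Set $w_0=0$.
2. For $t=1,\dots,m$, choose one testing row from group $t$, taking row $i$ with probability $(1-\beta\langle w_{t-1},e_{ti}\rangle)/r$. If $\max_i|\beta\langle w_{t-1},e_{ti}\rangle|>1$, fall back to a uniform choice. Add the chosen $e_{ti}$ to $w_{t-1}$ to obtain $w_t$.

This is an $r$-way version of the self-balancing walk of Alweiss et al. (2021). Its accuracy is governed by the ridge residual
$$\rho(f)=\inf_\theta\left\{\operatorname{var}_P(f-\langle\theta,\phi\rangle)+\|\theta\|^2/q\right\}\le\operatorname{var}_P(f).$$
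Harshaw et al. (2024) obtained a ridge bound for fixed outcomes. The next theorem allows the function to be chosen after seeing the training set.

**Theorem 5.** *There are absolute constants $c_0,C>0$ with the following property. If $\Delta=q\max\{\gamma,(\log N)/m\}\le c_0$, then for every $P$ and every learner,*
$$E\left\{\frac{m(\widehat{\mathcal E}-\mathcal E)^2}{\rho(f_S)+1/m}\right\}\le1+C\sqrt\Delta .$$
*In particular, $I_P\le1+C\sqrt\Delta$.*

The theorem has three consequences.

First, it gives a converse to Theorem 2 for general features. Suppose that $R^2=O(p)$, and take $\phi=g/(2R)$. Apply the theorem to the fixed losses $1/2+\phi_j$, which have $\rho\le1/q$. Since
$$P_T-P_S=(N/n)(P_T-P_D)\tag{2}$$
and $\operatorname{var}(P_D\phi_j)\le1/N\le1/(qm)$, we obtain $v_P=O(p/q)$. Hence, whenever $p\gamma\to0$ and $p\log N=o(m)$, a suitable $q$ gives both $v_P\to0$ and $I_P\le1+o(1)$, uniformly in $P$.

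Second, it delivers the nearly $1/m^2$ rate. Suppose that $f_S=\text{constant}+\langle\theta_S,\phi\rangle$ with $\|\theta_S\|\le B$. Take $q=c_0\min\{r,m/\log N\}$, or split at random if this is below one. Then
$$E(\widehat{\mathcal E}-\mathcal E)^2\le C(1+B^2)\left(\frac1N+\frac{\log N}{m^2}\right).\tag{3}$$
The same split still gives $O(1/m)$ for every other learner.

The energy distance can be written as $\|(\mu-\nu)\phi\|^2$, where $\|\phi(z)-\phi(z')\|^2=2\|z-z'\|$. With this map rescaled, (3) covers the losses that the energy distance controls, on a bounded domain of any dimension.

Only the logarithm in (3) could be improved. Consider a fixed loss taking the values 0 and 1 on a two-point distribution. Estimating its mean costs order $1/N$. Moreover, $\widehat{\mathcal E}$ is a multiple of $1/m$, which costs $1/(4m^2)$ when $\mathcal E=1/(2m)$. So, up to a factor $\sqrt{\log N}$, the largest ratio that achieves full precision is again $\sqrt N:1$.

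Third, some gain is available without smoothness. Use the energy map and let $q\to\infty$ with $\Delta\to0$. The functions $\text{constant}+\langle\theta,\phi\rangle$ are dense in $L^2(P)$, because the energy distance separates distributions. If $f_S$ converges in probability to a fixed element of $L^2(P)$, it follows that $\rho(f_S)\to0$ in probability. Therefore $\widehat{\mathcal E}-\mathcal E=o_P(m^{-1/2})$.

## 4 Conclusions

The splitting method and the splitting ratio have to be chosen together. A ratio of $p:1$ permits about $p$ features to be matched. Well within this limit, a designed split can greatly improve on a random one while remaining reliable for every learner. Beyond it, no rule avoids the bias.

The statements about SPlit and Twinning concern their objective under a fixed scaling of the columns. They apply to the published approximate algorithms to the extent that those algorithms reduce the objective. The constants in Theorems 3 and 5 have not been optimized, and the best choice of $q$ for moderate datasets needs numerical study.

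## Appendix: Proofs

### A.1 An identity, and Proposition 1

For bounded $g$, let $dP_\theta\propto e^{\theta'g}dP_0$. The rule does not depend on $P$, so the law of $(S,T)$ under $P_\theta$ is its law under $P_0$ reweighted in proportion to
$$\exp\{\theta'(nP_Sg+mP_Tg)\}.$$
Given $S$, the testing set therefore follows an exponential family with sufficient statistic $mP_Tg$. Define
$$b_j=E_\theta(P_Tg_j\mid S)-P_\theta g_j,\qquad V_j=\operatorname{var}_\theta(P_Tg_j\mid S),\qquad\sigma_j^2=\operatorname{var}_\theta(g_j).$$
Differentiating the two means gives
$$\partial b_j/\partial\theta_j=mV_j-\sigma_j^2 .\tag{4}$$

To prove Proposition 1, let $P_0$ be uniform on a finite set, and let the $g_j$ be the indicators of its points. Consider the learner that returns $g_j$ when $S=s$ and zero otherwise. Unbiasedness forces $b_j=0$ for every $\theta$ and every possible $s$.

The conditional log-Laplace transform of the counts of $T$ thus has the same gradient as that of a multinomial distribution. Hence these counts are multinomial and independent of $S$. Since the counts of $S$ and $T$ add up to those of $D$, dividing Laplace transforms shows that the counts of $S$ are also multinomial. This is the joint law under a random split. Conditioning on the counts of $D$ completes the proof. ∎

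### A.2 Theorem 2 and inequality (1)

We use the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Let $0<\delta\le1/4$ and $\tau=\delta/G$. Give the $\theta_j$ independent densities $\tau^{-1}\cos^2\{\pi\theta_j/(2\tau)\}$ on $[-\tau,\tau]$. Each has Fisher information $\pi^2/\tau^2$.

On this cube, $e^{-2\delta}\le dP_\theta/dP_0\le e^\delta$. The same bounds hold for $\operatorname{var}_\theta(u'g)$ for every unit vector $u$.

Let $s_j$ be the derivative in $\theta_j$ of the log joint density of $(\theta,S)$. The score of $S$ is a conditional expectation of the score of $D$, so
$$Es_j^2\le J:=e^\delta N+\pi^2G^2/\delta^2 .$$
For smooth $\chi$, integration by parts and (4) give
$$E\{\chi(b_j)s_j\}=E\{\chi'(b_j)(\sigma_j^2-mV_j)\}.\tag{5}$$
Since $P_Sg_j$ is a function of $S$,
$$\sum_jmEV_j\le\sum_jmE(P_Tg_j-P_Sg_j)^2\le pv.\tag{6}$$
Take $\chi(x)=x$, sum (5) over $j$, and apply Cauchy–Schwarz. For some $\theta$ in the cube,
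$$E_\theta\|b\|^2\ge p(e^{-2\delta}-v)_+^2/J .$$

For this $\theta$, use the learner $f_S=1/2-u'g/(2R)$, where $u=b/\|b\|$, or $u=0$ if $b=0$. Its conditional bias is $-\|b\|/(2R)$, and its variance is at most $e^\delta/(4R^2)$. By conditional Jensen,
$$I_{P_\theta}\ge\frac{mp\,(e^{-2\delta}-v)_+^2}{(e^\delta N+\pi^2G^2/\delta^2)(e^\delta+4R^2/m)} .$$
Letting $\delta\to0$ slowly enough proves Theorem 2.

For (1), choose the testing count in each cell within one of $\gamma$ times its total count, and sample at random within cells. Then $v_P=O(1/m)$. Given $S$ and these counts, the testing rows are independent draws from their cells. Splitting $\operatorname{var}_P(f_S)$ into its between-cell and within-cell parts gives
$$I_P\le E\max\left\{m\sum_c\frac{\{P_T(c)-P(c)\}^2}{P(c)},\ \max_c\frac{P_T(c)}{P(c)}\right\}.$$
The two entries converge in distribution to $\gamma\chi_p^2$ and 1, and they have bounded second moments. This proves (1). ∎

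### A.3 Theorem 3

**Lemma.** *Let $\psi$ be smooth and compactly supported in $\mathbb R^s$. If the functions $\psi_j(z)=\psi\{(z-c_j)/h\}$ have disjoint supports, then*
$$\sum_j\{(\mu-\nu)\psi_j\}^2\le C_\psi\,\mathrm{ED}(\mu,\nu)/h .$$

*Proof.* We use the formula $\mathrm{ED}(\mu,\nu)=c_s\int|\hat\mu-\hat\nu|^2\|\omega\|^{-s-1}d\omega$ (Székely and Rizzo, 2013). Let $F=\sum_ja_j\psi_j$. Fourier inversion and two applications of Cauchy–Schwarz give
$$\{(\mu-\nu)F\}^2\le C\,\mathrm{ED}\int\|\omega\|^{s+1}|\hat F|^2\,d\omega\le C\,\mathrm{ED}\,\|F\|_2\|\nabla^{s+1}F\|_2 .$$
By disjointness and scaling, the product of the two norms is $C_\psi\|a\|^2/h$. Maximize over unit vectors $a$. ∎

*Lower bound.* Let $P_0$ be uniform. Divide the cube into $2m$ sets of equal volume, and let $f$ equal an independent fair bit on each set. For any $T$, the average of $(P_Tf-P_0f)^2$ over $f$ is
$$\tfrac14\Big\{\sum_cP_T(c)^2-\frac1{2m}\Big\}\ge\frac1{8m}.$$
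Hence $W(\varepsilon)\ge1/(8m)$.

Next fix a smooth $\psi$ supported in $(0,1)^d$, with $\int\psi=0$ and $\int\psi^2=1$. Place a copy $\psi_j$ in each of $p=k^d$ grid cells, and put $g_j=\sqrt p\,\psi_j$. Then $G\le C\sqrt p$, and the Lemma gives $v_P\le C\varepsilon k$ for every $P$.

Choose $k=\lfloor c/\varepsilon\rfloor$ so that $v_P\le1/8$ and $p\le m$. If $k=0$, the bound $1/(8m)$ already suffices. Otherwise use A.2 with $\delta=1/4$, for which $\sigma_j^2\ge1/2$ and $J\le CN$.

In (5), take $\chi(x)=a\tanh(x/a)$ with $a=1/(8\sqrt J)$. We have $|\chi|\le a$, $0\le\chi'\le1$, and $\chi'(x)\ge1-|x|/a$. Averaging over $j$ and using (6),
$$\frac18\ge\frac12\Big(1-\frac1{pa}\sum_jE|b_j|\Big)-\frac18 .$$
Thus $\sum_jE_\theta|b_j|\ge pa/2$ for some $\theta$. The learner $f_S=1/2-\sum_j\operatorname{sign}(b_j)g_j/(2G)$ then satisfies
$$E_\theta(\mathcal E-\widehat{\mathcal E})\ge\frac{pa}{4G}\ge c\sqrt{p/N}.$$
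Squaring proves the lower bound.

*Upper bound.* We stratify along a space-filling curve, as He and Owen (2016) do for integration. The Hilbert curve $H$ maps $[0,1]$ onto $[0,1]^d$ and satisfies $\|H(s)-H(t)\|\le C|s-t|^{1/d}$.

Sort the rows by the key $\min H^{-1}(z)$, breaking ties at random. Cut them into $K\le m$ consecutive blocks of sizes $rm_k$, where $1\le m_k\le2m/K$ and $\sum_km_k=m$. Draw $m_k$ testing rows uniformly from block $k$.

Given the data, $EP_T=P_D$ and the blocks are sampled independently. The Hilbert space representation of ED in Section 3, together with (2) and concavity, gives
$$E\,\mathrm{ED}(P_T,P_S)\le\frac4{m^2}\sum_km_k\operatorname{diam}(\text{block }k)\le\frac{CK^{-1/d}}m.\tag{7}$$
So $K=\lceil(C/\varepsilon)^d\rceil$ meets the constraint.

To bound the error, write $z_i=Q(U_i)$. Here the $U_i$ are independent uniforms and $Q$ is $H$ composed with the quantile function of the key. We may sort by the $U_i$. Put $F=f_S\circ Q$.

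Let $L_k$ be the interval from the largest $U_i$ in block $k-1$ to the smallest in block $k+1$, using 0 and 1 at the ends. Let $\bar F_k$ be the average of $F$ over $L_k$.

Condition on the even blocks and on all training values. Then $F$ is fixed, and the testing values in the odd blocks are independent and uniform on their intervals. The sum of $\{F(U_i)-\bar F_k\}/m$ over these values has second moment at most $1/(4m)$. The same argument applies to the even blocks.

The intervals cover $[0,1]$, so the remaining error satisfies
$$\Big|\sum_k\frac{m_k}m\bar F_k-\int_0^1F\Big|\le\sum_k\Big|\frac{m_k}m-|L_k|\Big|+\Big(\sum_k|L_k|-1\Big)\le2\sum_k\Big|\frac{m_k}m-|L_k|\Big|.$$
Each $|L_k|$ is a sum of $rm_k+1$ uniform spacings. The beta moments give $E(|L_k|-m_k/m)^2\le3m_k/(mN)$. By Cauchy–Schwarz, the last display has second moment at most $12K/N$. Therefore $E(\widehat{\mathcal E}-\mathcal E)^2\le C(1/m+K/N)$. ∎

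### A.4 Proposition 4

Sort first by $y$ and then along the Hilbert curve in $x$, and take $K=m$ in (7). At most one block contains both labels, so the bound is $Cm^{-1-1/d}$. An exact minimizer does at least as well.

Fix a nonzero smooth $\psi$ supported in $(0,1)^d$, with $0\le\psi\le1$. Place copies $\psi_j$ in $p=k^d\le N$ grid cells, and predict
$$\hat y(x)=\sum_j\psi_j(x)\operatorname{sign}\{P_S(y\psi_j)\}.$$
The loss equals $(1-y\hat y)/2$, so $\mathcal E=1/2$.

Put $d_j=(P_T-P_S)(y\psi_j)$. Since $P_S=P_D-\gamma(P_T-P_S)$,
$$1-2\widehat{\mathcal E}\ge\sum_j|P_D(y\psi_j)|-2\sum_j|d_j|.$$
The variable $P_D(y\psi_j)$ has second moment $c/(pN)$ and fourth moment at most $C/(pN)^2$. By Hölder's inequality, its mean absolute value is at least $c/\sqrt{pN}$.

Now apply the Lemma in $\mathbb R^{d+1}$ to the functions $\psi_j(x)\zeta\{k(y\mp1)\}$, where $\zeta$ is smooth, supported in $(-1,1)$, and $\zeta(0)=1$. This gives $\sum_jd_j^2\le Ck\,\mathrm{ED}(P_T,P_S)$. Consequently,
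$$1-2E\widehat{\mathcal E}\ge\sqrt{p/N}\,\Big\{c-C\sqrt{Akm^{-1/d}/\gamma}\Big\}.$$
Take $k=\lfloor c'\gamma m^{1/d}\rfloor$ with $c'$ small. ∎

### A.5 Theorem 5

We compare the true law with one under which the training rows are independent. Controlling adaptive bias through such a comparison is familiar from Russo and Zou (2016).

Throughout, $c_0$ is sufficiently small. Put $\alpha=1-1/r$ and $a=q/(m-1)$, so that $\beta=a/\alpha^2\le8q/m\le1$. Shifting $\phi$ changes neither the rule nor $\rho$, so assume that $P\phi=0$. Then $\|\phi\|\le1$ and $\|e_{ti}\|\le1$.

Let $u_t$ be the testing row of group $t$, and let $\mu_t$ be the mean of $\phi$ over its training rows. Then
$$w_t=w_{t-1}+\alpha\{\phi(u_t)-\mu_t\}.$$
Define $A_t(z)=\beta\alpha\langle w_{t-1},\phi(z)\rangle$ and $B_t=\beta\alpha\langle w_{t-1},\mu_t\rangle$. Both are at most $N$ in absolute value.

*Step 1: the tilts are small.* Let $\mathcal N_t$ be the event that no fallback occurs in the first $t$ steps. Condition on the grouped data, and let $C_t=r^{-1}\sum_ie_{ti}\otimes e_{ti}$.

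At a step without fallback, the selection probabilities are at most $2/r$ and the increment has mean $-\beta C_tw_{t-1}$. For $\|\theta\|\le1$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$E(e^{\langle\theta,w_t\rangle}\mid\text{past})\le\exp\{\langle(I-\beta C_t)\theta,w_{t-1}\rangle+2\langle\theta,C_t\theta\rangle\}.$$
Also $\|(I-\beta C_t)\theta\|^2\le\|\theta\|^2-\beta\langle\theta,C_t\theta\rangle$. Induction yields $E(e^{\langle\theta,w_t\rangle}1_{\mathcal N_t})\le e^{2\|\theta\|^2/\beta}$. Hence, for fixed $z$ and $0\le s\le4$,
$$\Pr\{|A_t(z)|>s,\ \mathcal N_{t-1}\}\le2e^{-s^2/(8\beta)}.\tag{8}$$

Put $\eta=(72\beta\log N)^{1/2}\le24\sqrt\Delta\le1/4$ and $\mathcal B_t=\{z:|A_t(z)|>\eta\}$. Call step $t$ *regular* if $P(\mathcal B_t)\le N^{-4}$ and no row of group $t$ lies in $\mathcal B_t$. A regular step has no fallback. Let $\mathcal R_t$ be the event that the first $t$ steps are regular, and let $\mathcal R=\mathcal R_m$.

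By (8), $E\{P(\mathcal B_t)1_{\mathcal R_{t-1}}\}\le N^{-8}$. Group $t$ is independent of the earlier steps. Markov's inequality and a union bound therefore give
$$\Pr(\mathcal R^c)\le2N^{-3}.\tag{9}$$

*Step 2: change of measure.* List each group with its testing row first. On $\mathcal R$, the density of these lists with respect to $P^N$ is $\prod_t\{1-A_t(u_t)+B_t\}$. Let $\mathbb Q$ be the finite measure with density $1_{\mathcal R}\prod_t\{1-A_t(u_t)\}$. The likelihood ratio on $\mathcal R$ is
$$\ell=\prod_t\ell_t,\qquad\ell_t=1+\frac{B_t}{1-A_t(u_t)}.$$

Define also a probability measure $\mathbb Q^*$. Draw all training rows independently from $P$. Then draw the $u_t$ successively, with density proportional to $(1-A_t)1_{\mathcal B_t^c}$ if $P(\mathcal B_t)\le N^{-4}$, and from $P$ otherwise. Since $PA_t=0$, each normalizing constant is $1+O(N^{-2})$. Thus
$$\mathbb Q\le(1+C/N)\,\mathbb Q^*.\tag{10}$$

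For $|A|,|B|\le1/4$,
$$(1-A+B)^3/(1-A)^2\le1-A+3B+5B^2.$$
Under $P^r$, the variables $A_t(u_t)$ and $B_t$ have mean zero, and $B_t$ has variance $P(A_t^2)/(r-1)$. Let $\tilde A_t=A_t1_{\mathcal B_t^c}1_{\mathcal R_{t-1}}$. When $P(\mathcal B_t)\le N^{-4}$, the irregular configurations have $P^r$-probability at most $N^{-3}$, and the right side above is at least $-4N$ on them. Hence, on $\mathcal R_{t-1}$,
$$E(\ell_t^21_{\mathcal R_t}\mid\text{earlier steps})\le e^{\kappa_t},\qquad\kappa_t=\frac{10}rP(\tilde A_t^2)+\frac C{N^2}.$$
It follows that $E(1_{\mathcal R}\prod_t\ell_t^2e^{-\kappa_t})\le1$. By Cauchy–Schwarz, and then Jensen's inequality over $t$ and $z$,
$$\{E(\ell1_{\mathcal R})\}^2\le Ee^{\sum_t\kappa_t}\le e^{C/N}\sup_{t,z}E\exp\{10m\tilde A_t(z)^2/r\}\le1+Cq\gamma.$$
The last step integrates (8), using $m\beta/r\le8q\gamma\le8c_0$. Together with (9) and (10), this gives
$$\int(\ell-1)^2d\mathbb Q=E(\ell1_{\mathcal R})-2\Pr(\mathcal R)+\int d\mathbb Q\le C\Delta.\tag{11}$$

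*Step 3: decomposition of the error.* Let
$$f=\frac{f_S-Pf_S}{\{\rho(f_S)+1/m\}^{1/2}},\qquad X=\frac1m\Big\{\sum_tf(u_t)\Big\}^2.$$
We must bound $EX$. Note that $|f|\le\sqrt m$, $\rho(f)\le1$, and $X\le m^2$.

On the mean-zero functions in $L^2(P)$, define $\Phi h=P(h\phi)$ and $\Gamma=\Phi^*\Phi$. Then $0\preceq\Gamma\preceq I$, and the ridge formula gives $\rho(h)=\langle h,(I+q\Gamma)^{-1}h\rangle$. Define
$$\Theta_t=a\Phi\sum_{k=0}^{m-t-1}(I-a\Gamma)^k,\qquad f_t=f-\langle\Theta_tf,\phi\rangle=(I-a\Gamma)^{m-t}f.$$
We have $\Theta_tf=a\Phi\sum_{s>t}f_s$ and $P(A_tf_t)=a\sum_{s<t}\langle\phi(u_s)-\mu_s,\Phi f_t\rangle$. Exchanging the order of summation gives the identity
$$\sum_tf(u_t)=\sum_t\xi_t+\sum_t\langle\mu_t,\Theta_tf\rangle,\qquad\xi_t=f_t(u_t)+P(A_tf_t).\tag{12}$$

For $0<\lambda\le1$,
$$\sum_{k=0}^{m-1}(1-a\lambda)^{2k}\le\frac m{1+q\lambda},\qquad\frac{\{1-(1-a\lambda)^{m-t}\}^2}\lambda\le\frac{\min(1,q\lambda)^2}\lambda\le\frac{2q}{1+q\lambda}.$$
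The first bound is the inequality $\sum_{k<m}(1-x)^{2k}\le m/\{1+(m-1)x\}$ on $[0,1]$, which follows by induction on $m$. The spectral theorem now gives
$$\sum_tPf_t^2\le m,\qquad\|\Theta_th\|^2\le2q\rho(h)\ \text{ for every }h.\tag{13}$$
In particular, $|f_t|\le\sqrt m+\sqrt{2q}\le2\sqrt m$.

*Step 4: moments under $\mathbb Q^*$.* Condition on all training rows, which fixes the $f_t$. Set $\xi_t=0$ when $P(\mathcal B_t)>N^{-4}$; this changes nothing on $\mathcal R$.

At the other steps, the identity $P[(1-A_t)\{f_t+P(A_tf_t)\}]=0$ shows that $\xi_t$ has conditional mean $O(N^{-2})$. Its conditional variance is at most $(1+C\sqrt\Delta)Pf_t^2$, because the density of $u_t$ is at most $1+C\sqrt\Delta$.

Thus $\sum_t\xi_t=M+O(1/N)$, where $M$ is a martingale sum with increments bounded by $4\sqrt m$. By (13) and the Burkholder–Rosenthal inequality,
$$E^*M^2\le(1+C\sqrt\Delta)m,\qquad E^*M^4\le Cm^2.$$

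Take adjoints with respect to the Hilbert norm $\|h\|_\rho=\rho(h)^{1/2}$. However $f$ depends on $S$, the last sum in (12) is bounded in absolute value by
$$Y=\Big\|\sum_t\Theta_t^*\mu_t\Big\|_\rho.$$
Under $\mathbb Q^*$, this is the norm of a sum of $n$ independent centered vectors. By (13), each has norm at most $\sqrt{2q}/(r-1)$. Therefore
$$E^*Y^4\le3\{2qn/(r-1)^2\}^2\le C(m\Delta)^2.$$

With (10) and (12), these bounds give $\int X\,d\mathbb Q\le1+C\sqrt\Delta$ and $\int X^2d\mathbb Q\le C$. Finally, (9) and (11) yield
$$EX\le m^2\Pr(\mathcal R^c)+\int X\,d\mathbb Q+\Big\{\int(\ell-1)^2d\mathbb Q\int X^2d\mathbb Q\Big\}^{1/2}\le1+C\sqrt\Delta.\qquad∎$$
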